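# Near-Optimal Complexity of Weighted Thresholding Homotopy for Sparsity Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu, Huang, Jiang and Chen proved that the limit of their weighted thresholding homotopy method is $L$-stationary, provided that it is complementary to its weight. For convex objectives, we replace this conditional and asymptotic statement by a nearly tight complexity bound. We equip the method with a multiplier rule and an inexact debiasing step. On the usual boxes, it then finds a feasible point with $L$-stationarity residual at most $\varepsilon$ in
$$O\big(\min\{\sqrt s\,LR/\varepsilon,\ s\kappa^{3/2}\}\ln^2(LR/\varepsilon)\big)$$
gradient evaluations. Here $s$ is the sparsity level, $R$ bounds the feasible level set, and $\kappa\le\infty$ is the restricted condition number. The standard global bound has order $\varepsilon^{-2}$. We also prove that, in high dimension and for $s$ not too small, no randomized first-order method can improve either term by more than the logarithmic factor.

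**Keywords:** sparsity constraint, weighted thresholding, homotopy technique, $L$-stationarity, oracle complexity.

## 1 Introduction

We study the number of gradient evaluations needed to find a stationary point of
$$\begin{aligned}\min\ & f(x)\\ s.t.\ & \|x\|_0\le s\\ & l\le x\le u,\end{aligned}\tag{1}$$
where $x\in\mathbb R^n$, $1\le s\le n$, the bounds $l\le0\le u$ may be infinite, and $f$ is convex with smoothness constant $L_f$. Compressed sensing and sparse logistic regression both have this form. The usual target is an $L$-stationary point [4, 5], that is, a fixed point of the projected gradient map with step size $1/L$.

Earlier guarantees for problem (1) are of two kinds. The first compares the iterates with a sparse target and gives global linear rates. These results need a restricted condition number close to one [7, 9, 17], or a target much sparser than $s$ [2]. Under a small-set expansion hypothesis, such a loss of sparsity cannot be avoided [12].

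The second kind concerns stationarity at the given level $s$. Accumulation points of iterative hard thresholding are $L$-stationary [4, 5]. Alcantara and Lee [1] and Zhou et al. [18] obtained asymptotic rates, up to quadratic, near a limit point. Bertsimas et al. [6] showed that $O(\varepsilon^{-2})$ iterations reduce the stationarity residual to $\varepsilon$. To our knowledge, this is the best published global bound for general convex $f$.

Zhu et al. [19] wrote the sparsity constraint as $w\circ x=0$ with a binary weight $w$, and designed a homotopy method for the resulting Lagrangian problem. Their Theorem 3 states that the limit $\hat x$ of the last stage is $L$-stationary if $\hat w\circ\hat x=0$. It neither guarantees this condition nor gives a rate.

We improve that theorem for convex objectives, which include both applications in [19]. Fix the ratio $L/L_f>1$. Theorem 1 shows that a modified homotopy method always stops with a complementary pair. On the usual boxes, its cost is
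$$\min\Big\{\frac{\sqrt s\,L_fR}{\varepsilon},\ s\kappa^{3/2}\Big\}\tag{2}$$
up to a constant and a squared logarithm. It needs no restricted isometry condition and does not relax $s$. Theorem 2 shows that (2) is also a lower bound for all randomized first-order methods. In particular, the orders $\varepsilon^{-1/2}$ and $\sqrt\kappa$ of convex optimization [3, 14] cannot be reached in the worst case.

Several ingredients are borrowed. Debiasing after thresholding comes from hard thresholding pursuit [9, 17]. It is combined with a growing sparsity level in [7] and in the experiments of [19]. Making gradients small by regularization is due to Nesterov [14], and bounding the objective gap by the largest partial derivative is standard for greedy methods [15].

Our lower bound uses smoothed maxima of affine functions [11, 13] and hidden random directions [8, 16]. Its new part is a convex binary counter, which forces a long sequence of support changes. The lower bounds of Garber [10] concern a different question, namely convex problems accessed through sparse projection oracles.

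Section 2 gives notations and properties of the thresholding operator. Section 3 presents the method and its complexity, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_C$ for the projection onto $C$, and $\circ$ for the componentwise product. Put $B=\{x:l\le x\le u\}\ne\{0\}$ and $C_s=\{x:\|x\|_0\le s\}$.

For an index set $S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Let $B_S=\{x\in B:x=x_S\}$, let $N_S(x)$ be its normal cone at $x$, and put
$$\operatorname{res}_S(f,x)=\operatorname{dist}(-\nabla f(x),N_S(x)).$$
An *oracle call* returns $f(x)$ and $\nabla f(x)$ at one point.

**Assumption 1.** The function $f$ is continuously differentiable, and there are $L_f>0$ and $0\le\mu\le L_f$ such that
$$\frac\mu2\|v-x\|^2\le f(v)-f(x)-\langle\nabla f(x),v-x\rangle\le\frac{L_f}2\|v-x\|^2\quad\text{for all }x,v\in C_s.$$
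Every point of $X=\{x\in C_s\cap B:f(x)\le f(0)\}$ has norm at most $R$.

The value $\mu=0$ is allowed, and we put $\kappa=L_f/\mu\in[1,\infty]$. The assumption remains valid when $s$ is decreased.

Let $b_0\in(0,\infty]$ be the smallest nonzero number among the $|l_i|$ and $u_i$, and let
$$\rho=\max\Big\{1,\ \max_{x\in X}\|x\|_\infty/b_0\Big\}.$$
This number is always finite. It equals $1$ for the usual boxes $\mathbb R^n$, $\mathbb R^n_+$, $[0,b_0]^n$ and $[-b_0,b_0]^n$.

**Definition 1.** Given $L>0$, a point $x\in C_s\cap B$ is *$\varepsilon$-stationary* if
$$L\cdot\operatorname{dist}\Big(x,\ \Pi_{C_s\cap B}\big(x-\tfrac1L\nabla f(x)\big)\Big)\le\varepsilon.$$

For $\varepsilon=0$ this is $L$-stationarity. Up to normalization, the same residual appears in [1, 6, 18].

### 2.2 Properties of the weighted thresholding operator

In this subsection and in Section 3, Assumption 1 holds and $L>L_f$. Let $y=x-\nabla f(x)/L$. The operator $T_{\lambda,L}(x)$ of [19] returns a solution $(z,w)$ of
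$$\min\Big\{\frac L2\|z-y\|^2+\lambda\|w\circ z\|_1:\ z\in B,\ w\in\{0,1\}^n,\ \|1-w\|_0\le s\Big\}.$$
By [19, Lemma 6], it has a closed form with $z_i=[\Pi_B(y)]_i$ if $w_i=0$, and $z_i=[\Pi_B(\operatorname{soft}(y))]_i$ otherwise. Here $\operatorname{soft}$ is soft thresholding at $\lambda/L$.

Part (i) of the next lemma is the observation behind [19, Theorem 3].

**Lemma 1.** *(i) If $w\circ z=0$, then $z\in\Pi_{C_s\cap B}(y)$. (ii) If $\lambda\ge L\|y\|_\infty$, then $w\circ z=0$.*

*Proof.* (i) We have $z\in C_s\cap B$. Every $v\in C_s\cap B$ has an admissible weight with zero penalty, so $\|z-y\|\le\|v-y\|$. (ii) In this case $\operatorname{soft}(y)=0$. □

Next we relate the length of a thresholding step to the global objective gap. Put $a=(L-L_f)/(2L^2)$.

**Lemma 2.** *Let $|S|\le s$, $x\in B_S$, $z\in\Pi_{C_s\cap B}(y)$, $\gamma=L\|z-x\|$ and $v\in C_s\cap B$.*

*(i) We have $f(z)\le f(x)-a\gamma^2$ and $f(z)\le f(v)+\frac L2\|v-x\|^2$.*

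*(ii) If $\operatorname{res}_S(f,x)\le\varepsilon<\gamma<Lb_0$, then*
$$f(x)-f(v)\le\varepsilon\|v_S-x\|+\gamma\sum_{j\notin S}|v_j|-\frac\mu2\|v-x\|^2.$$

*Proof.* Write $g=\nabla f(x)$.

(i) The point $z$ minimizes $M(v)=f(x)+\langle g,v-x\rangle+\frac L2\|v-x\|^2$ over $C_s\cap B$, and $f(z)\le M(z)-a\gamma^2$. Both claims follow, since $M(x)=f(x)$ and $M(v)\le f(v)+\frac L2\|v-x\|^2$.

(ii) Choose $\xi\in N_S(x)$ with $\|g+\xi\|\le\varepsilon$. Since $x=\Pi_{B_S}(x+\xi/L)$, nonexpansiveness gives $L\|\Pi_{B_S}(y)-x\|\le\varepsilon<\gamma$. If $z$ belonged to $B_S$, it would equal $\Pi_{B_S}(y)$. Hence $z_i\ne0$ for some $i\notin S$.

Every nonzero $z_j$ equals $[\Pi_B(y)]_j$. If also $j\notin S$, then $|z_j|\le\gamma/L<b_0$, so $z_j=y_j$. In particular $|y_i|\le\gamma/L$.

Suppose that some $j\notin S$ has $y_jv_j>0$ and $|y_j|>\gamma/L$. Then $z_j=0$. The number $t=\operatorname{sign}(y_j)\min\{|y_j|,b_0\}$ lies in $[l_j,u_j]$, because the bound on the side of $v_j$ is nonzero. Replacing $z_i$ by $0$ and $z_j$ by $t$ keeps feasibility and changes $\|z-y\|^2$ by
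$$y_i^2-(2y_jt-t^2)\le(\gamma/L)^2-t^2<0,$$
which is impossible. Therefore $-g_jv_j=Ly_jv_j\le\gamma|v_j|$ for all $j\notin S$.

Finally, $v_S\in B_S$ gives $-\langle g,v_S-x\rangle\le\varepsilon\|v_S-x\|$. Adding these estimates and applying Assumption 1 proves the claim. □

## 3 Weighted thresholding homotopy method

Throughout this section, $0<\varepsilon\le LR/2$ and $\ell=\ln(LR/\varepsilon)$. Constants in $O(\cdot)$ depend only on $L/L_f$.

### 3.1 Inexact debiasing

We need a solver on a fixed support whose cost is controlled by the decrease that it actually achieves.

**Algorithm 1: Inexact Debiasing**

Input: $S$ with $|S|\le s$, and $z\in B_S$. Set $v^0=z$. For $i=0,1,2,\dots$:

1. Put $\sigma_i=4^{-i}L$ and $h_i=f+\frac{\sigma_i}2\|\cdot-v^i\|^2$.
2. Find $v^{i+1}\in B_S$ with $h_i(v^{i+1})\le f(v^i)$ and $\operatorname{res}_S(h_i,v^{i+1})\le\varepsilon/2$.
3. If $\sigma_i\|v^{i+1}-v^i\|\le\varepsilon/2$, return $v^{i+1}$.

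Step 2 uses the accelerated projected gradient method, which has the following guarantee [3, Theorem 10.42]. Suppose that $h$ is $\sigma$-strongly convex with $L'$-Lipschitz gradient, and that $p^*$ minimizes it on a closed convex set. From a feasible $p^0$, the method uses one gradient per iteration and produces feasible points with
$$h(p^k)-h(p^*)\le\big(1-\sqrt{\sigma/L'}\big)^k\Big(h(p^0)-h(p^*)+\frac\sigma2\|p^0-p^*\|^2\Big).\tag{3}$$

We run it on $h_i$ in the coordinate subspace of $S$, with $p^0=v^i$, $\sigma=\sigma_i+\mu$ and $L'=2L$. After each iteration, let $p$ be whichever of $p^k$ and $v^i$ has the smaller value of $h_i$. We then test $p^+=\Pi_{B_S}(p-\nabla h_i(p)/(2L))$ as a candidate for $v^{i+1}$.

**Lemma 3.** *Suppose that $f(z)-\inf_{B_S}f\le2LR^2$. Then Algorithm 1 returns $x\in B_S$ with $\operatorname{res}_S(f,x)\le\varepsilon$ and $\delta=f(z)-f(x)\ge0$. The number of oracle calls is*
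$$O\Big(\min\big\{\ell\,(1+\sqrt{L\delta}/\varepsilon),\ \ell^2\sqrt\kappa\big\}\Big).$$

*Proof.* A projected gradient step satisfies
$$h_i(p^+)\le h_i(p)-L\|p^+-p\|^2,\qquad\operatorname{res}_S(h_i,p^+)\le4L\|p^+-p\|.$$
Hence $p^+$ is accepted once $h_i(p)-\min_{B_S}h_i\le\varepsilon^2/(64L)$. By strong convexity, the last factor in (3) is at most $4LR^2$. So round $i$ costs $O(\ell\sqrt{L/(\sigma_i+\mu)})$ calls.

If the algorithm does not return in round $i$, then
$$f(v^i)-f(v^{i+1})\ge\frac{\sigma_i}2\|v^{i+1}-v^i\|^2>\frac{4^i\varepsilon^2}{8L}.$$
Thus it returns in a round $I$ with $2^I\le1+\sqrt{32L\delta}/\varepsilon\le1+8LR/\varepsilon$. Summing the costs $O(2^i\ell)$ gives the first bound. There are $O(\ell)$ rounds, each of cost $O(\ell\sqrt\kappa)$, which gives the second. Steps 2 and 3 together imply $\operatorname{res}_S(f,x)\le\varepsilon$. □

### 3.2 The homotopy method

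**Algorithm 2: Weighted Thresholding Homotopy with Inexact Debiasing**

Input: $s$, $L$, $\mu\ge0$, $\varepsilon$, $\lambda\ge0$. Set $x=0$ and $S=\emptyset$.

For $s'=\min\{2^j,s\}$, $j=0,1,\dots,\lceil\log_2s\rceil$, repeat:

1. Compute $y=x-\nabla f(x)/L$ and $(z,w)=T_{\lambda,L}(x)$ at sparsity level $s'$.
2. If $w\circ z\ne0$, raise $\lambda$ to $L\|y\|_\infty$ and recompute $(z,w)$.
3. If $L\|z-x\|\le\varepsilon$, end this stage.
4. Set $S=\{i:w_i=0\}$, and let $x$ be the output of Algorithm 1 on $(S,z)$.

Output: $\hat x=x$, and the weight $\hat w$ that is $0$ on $S$ and $1$ elsewhere.

By Lemma 1, step 2 makes every accepted thresholding step a projection onto $C_{s'}\cap B$. The algorithm does not need to know $R$.

**Theorem 1.** *Under Assumption 1, let $L>L_f$ and $0<\varepsilon\le LR/2$. Then:*

*(i) Algorithm 2 terminates, $\hat w\circ\hat x=0$, and $\hat x$ is an $\varepsilon$-stationary point of problem (1).*

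*(ii) The number of oracle calls is*
$$O\Big(\min\Big\{\frac{\rho\sqrt s\,LR}\varepsilon,\ s(\kappa+\rho^2)\sqrt\kappa\Big\}\ln^2\frac{LR}\varepsilon\Big).$$

*Proof.* (i) Consider one stage, and let $x^*\in X$ minimize $f$ on $C_{s'}\cap B$. We claim that at every visit to step 1,
$$x\in X\cap B_S,\qquad|S|\le s',\qquad\operatorname{res}_S(f,x)\le\varepsilon.$$
This holds initially and survives an increase of $s'$. If it holds at one visit, Lemma 2(i) gives $f(z)\le f(x)$ and $f(z)-f(x^*)\le2LR^2$. Lemma 3 then gives it at the next visit.

Each pass that reaches step 4 lowers $f$ by at least $a\varepsilon^2$, so every stage is finite. The test in step 3 of the last stage proves (i).

(ii) Since $\sum s'=O(s)$ and $\sum\sqrt{s'}=O(\sqrt s)$, it suffices to bound the cost of one stage. We write $s$ for its level.

Let $x^0,\dots,x^K$ be its iterates and $z^k$ their thresholded points. We may assume $K\ge1$. For $k<K$, put
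$$\gamma_k=L\|z^k-x^k\|>\varepsilon,\qquad e_k=f(z^k)-f(x^*).$$
The sequence $e_k$ is nonnegative and decreasing, and $e_0\le2LR^2$. Call step $k$ *short* if $\gamma_k<Lb_0$, and *long* otherwise.

*The first bound.* Let $D=3\rho\sqrt sR$. For a short step, Lemma 2(ii) gives $e_k\le2R\varepsilon+\sqrt sR\gamma_k$. For a long step, we use Lemma 2(i) and
$$\|x^*-x^k\|\le\min\{2R,\ 2\sqrt s\rho b_0\}\tag{4}$$
to get $e_k\le2\rho\sqrt sR\,Lb_0$. In both cases $e_k\le D\gamma_k$.

For $1\le k<K$, let $\Delta_k=e_{k-1}-e_k$. Then $a\gamma_k^2\le\Delta_k\le e_0$. With $D'=\sqrt{e_0}+2D/\sqrt a$, this yields
$$e_{k-1}+D\varepsilon\le\Delta_k+2D\gamma_k\le D'\sqrt{\Delta_k}.$$
Consequently
$$\sqrt{\Delta_k}\le\frac{D'\Delta_k}{e_{k-1}+D\varepsilon}\le D'\ln\frac{e_{k-1}+D\varepsilon}{e_k+D\varepsilon},$$
and summation gives
$$\sum_{k=1}^{K-1}\sqrt{\Delta_k}\le D'\ln\Big(1+\frac{e_0}{D\varepsilon}\Big)=O\big(\rho\sqrt{sL}\,R\,\ell\big).\tag{5}$$

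For $1\le k<K$, the debiasing that produces $x^k$ lowers $f$ by at most $\Delta_k$. Since $\Delta_k\ge a\varepsilon^2$, Lemma 3 bounds its cost by $O(\ell\sqrt{L\Delta_k}/\varepsilon)$. The last debiasing costs $O(\ell LR/\varepsilon)$. Now (5) proves the first bound.

*The second bound.* Let $\mu>0$. By Lemma 3, it suffices to show that $K=O(s(\kappa+\rho^2))$.

After a long step, (4) and Lemma 2(i) give $e_k\le2Ls\rho^2b_0^2$. Each long step lowers $f$ by at least $aL^2b_0^2$. Hence there are $O(s\rho^2)$ long steps.

For a short step, Lemma 2(ii) gives $f(x^k)-f(x^*)\le\Phi(\gamma_k)$, where
$$\Phi(\gamma)=\frac{\varepsilon^2}{2\mu}+\sum_{j:\,x_j^*\ne0}\Big(\gamma|x_j^*|-\frac\mu2|x^*_j|^2\Big)_+.$$
Define $\Gamma(e)=\inf\{\gamma\ge\varepsilon:\Phi(\gamma)\ge e\}$. The interval $(e_k,\ f(x^k)-f(x^*)]$ has length at least $a\gamma_k^2$, and $\Gamma\le\gamma_k$ on it. These intervals are disjoint. So $a$ times the number of short steps is at most
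$$\int_0^\infty\frac{de}{\Gamma(e)^2}=\frac{\Phi(\varepsilon)}{\varepsilon^2}+\int_\varepsilon^\infty\frac{\Phi'(\gamma)}{\gamma^2}d\gamma\le\frac1{2\mu}+\sum_{j:\,x^*_j\ne0}\int_{\mu|x_j^*|/2}^\infty\frac{|x_j^*|}{\gamma^2}d\gamma\le\frac{2s+1}\mu.$$
Thus there are $O(s\kappa)$ short steps. □

**Remark.** The set $X$ is compact and the projection has a closed graph. Hence the outputs have accumulation points as $\varepsilon\to0$, and each of them is $L$-stationary. No complementarity hypothesis is needed.

## 4 Lower complexity bound

In this section $B=\mathbb R^n$. An algorithm may use randomness, query arbitrary points (sparse or not), and output any point.

Our instances contain about $s\kappa$ secret coordinates, arranged as a binary counter. Until the counter reaches its end, one secret coordinate outside the support has a partial derivative large enough to prevent stationarity. Each secret coordinate is guarded by $m$ secret directions, and an oracle call uncovers at most one direction.

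### 4.1 Construction of the instances

**Parameters.** Fix $\Lambda\ge1$, and put $L=2\Lambda$ and $\tau=1/(8L)$. Let $\mu>0$ and integers $h,m\ge1$ satisfy
$$2^h\le\frac{\tau^2}{1024\mu}<2^{h+1},\qquad3h<s,\qquad3136\,\mu m^2\le1.\tag{6}$$
Define
$$d=\lfloor s/3\rfloor,\quad N=2^hd,\quad\nu=\frac\tau{16(h+1)},\quad\theta=5\tau-\nu,\quad G=\frac1{3\sqrt m},\quad\omega=\frac{\sqrt s}\mu.$$
For $0\le k\le h$, let
$$P_k=\frac{2^{k+5}}\tau,\qquad\tau_k=2\nu+2\mu P_k,\qquad V_k=3+\sum_{i<k}(V_i+\tau_iP_i),$$
and write $V=V_h$.

By (6), $\sum_{k\le h}\tau_k\le\tau/4$. Since $V_{k+1}/2^{k+1}=V_k/2^k+16\tau_k/\tau$, we get $V_k\le7\cdot2^k$. Hence
$$\tau_k\le\tau,\qquad\tau P_k\ge V_{k+1}\ \ (k<h),\qquad\tau P_h>4V,\qquad P_h\le\frac\tau{32\mu}.\tag{7}$$

**The counter.** Intervals below are intervals of integers. The *level* $k(j)$ of $j\in\{1,\dots,N\}$ is the largest $k\le h$ such that $2^k$ divides $j$. The $d$ indices of level $h$ are called *gates*. *Block* $b$ is the interval $((b-1)2^h,\,b2^h]$, for $1\le b\le d$.

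For $j$ of level $k<h$, put
$$I_j^-=(j-2^k,\,j],\qquad I_j^+=(j,\,j+2^k],\qquad I_j=I_j^-\cup I_j^+.$$
For each $k<h$, the intervals $I_j$ of level $k$ partition $\{1,\dots,N\}$.

Choose unit vectors $v_{t,i}\in\mathbb R^d$ for $1\le t\le N$ and $1\le i\le m$. Define
$$\mathcal P=\prod_{j=1}^N[0,P_{k(j)}],\qquad\mathcal D=\{q\in\mathbb R^d:\|q\|\le14m,\ G\langle v_{t,i},q\rangle\ge-1\text{ for all }t,i\}.$$
A block contains $2^{h-k-1}$ indices of level $k<h$. Thus $\|p\|^2\le2dP_h^2\le\omega^2$ on $\mathcal P$.

For $1\le t\le N$, let
$$c_t(p)=\tau\sum_{\text{gates }j\ge t}p_j+\tau\sum_{j:\,t\in I_j^-}p_j+\sum_{j:\,t\in I_j^+}\big(V_{k(j)}+\tau_{k(j)}p_j\big).$$
*Leaf* $t$ consists of the *principal piece* $-c_t(p)-p_t$ and the $m$ *auxiliary pieces*
$$-c_t(p)+\frac{m+1-i}m-G\langle v_{t,i},q\rangle,\qquad1\le i\le m.$$
Let $\psi_t(p,q)$ be the maximum of these $m+1$ affine functions. On $\mathcal P\times\mathcal D$,
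$$-c_t(p)-p_t\le\psi_t(p,q)\le2-c_t(p)\le2.\tag{8}$$

For block $b$, put
$$\Psi_b(p,q)=\max\Big\{-V,\ \ 3V-\tau p_{(b-1)2^h},\ \ \max_{t\text{ in block }b}\psi_t(p,q)\Big\},\tag{9}$$
where the second entry is omitted if $b=1$. An affine piece or a leaf is *active* if it attains the maximum in (9). Finally, let
$$\varphi(p,q)=5\tau\sum_{j=1}^Np_j-\tau\sum_{\text{gates }j}p_j+\sum_{b=1}^d\Psi_b(p,q).$$

**The objective.** Write the variable as $(x,z)\in\mathbb R^{n-d}\times\mathbb R^d$. Choose distinct positions $\pi_1,\dots,\pi_N\in\{1,\dots,n-d\}$. Let $Ep$ have entry $p_j$ at position $\pi_j$, and zeros elsewhere. Let $z^0\in\mathbb R^d$ have all entries equal to $1/\mu$.

Let $H(x)=\frac12\|x\|^2$ if $\|x\|\le3\omega$, and $H(x)=3\omega\|x\|-\frac92\omega^2$ otherwise. Define
$$F(x,z)=\min_{p\in\mathcal P,\ q\in\mathcal D}\Big\{H(x-Ep)+\frac12\|z-z^0-q\|^2+\varphi(p,q)\Big\},\tag{10}$$
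$$f(x,z)=F(x,z)-\theta\sum_ix_i+\frac\mu2\big(\|x\|^2+\|z-z^0\|^2\big).\tag{11}$$

### 4.2 Properties of the instances

**Lemma 4.** *The function $f$ is $\mu$-strongly convex with $2$-Lipschitz gradient on $\mathbb R^n$, and it satisfies Assumption 1 with $R=5\omega$. For every minimizer $(p,q)$ in (10),*
$$\nabla F(x,z)=\big(\nabla H(x-Ep),\ z-z^0-q\big).\tag{12}$$

*Proof.* The function $F$ is the infimal convolution of a convex function with $1$-Lipschitz gradient and a closed convex function with compact domain. It is therefore convex with $1$-Lipschitz gradient, and (12) holds. Since $\mu\le1$, only the radius remains to be checked.

Taking $(p,q)=0$ gives $f(0)\le\omega^2/3+3Vd$. Also $\varphi\ge-Vd$ on $\mathcal P\times\mathcal D$, and $-\theta\sum x_i+\frac\mu2\|x\|^2\ge-s/(2\mu)$ for $s$-sparse $x$. So every $(x,z)\in X$ satisfies
$$H(x-Ep)+\tfrac12\|z-z^0-q\|^2\le\omega^2/3+4Vd+s/(2\mu)\le\omega^2.$$
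This forces $\|x-Ep\|\le3\omega$, where $H$ is quadratic. Hence $\|(x,z)\|\le\sqrt2\,\omega+\|p\|+\|z^0\|+14m\le5\omega$. □

The next lemma compares the two halves of an interval $I_j$.

**Lemma 5.** *Let $(p,q)\in\mathcal P\times\mathcal D$, and let $j$ have level $k<h$.*

*(i) If $t\in I_j^-$ and $(1+\tau)\sum_{i=t}^jp_i<1$, then $\psi_t>\psi_{t'}$ for all $t'\in I_j^+$.*

*(ii) If $p_j=P_k$, and $t'=j+2^k$ satisfies $p_{t'}<1$, then $\psi_{t'}>\psi_t$ for all $t\in I_j^-$.*

*Proof.* The terms of $c_t$ that come from indices of level greater than $k$, including the gates, have the same sum $\bar c$ for all $t\in I_j$.

(i) If $t\in I_i^-$ and $k(i)\le k$, then $t\le i\le j$. Hence $c_t\le\bar c+\tau\sum_{i=t}^jp_i+V_k-3$, while $c_{t'}\ge\bar c+V_k$. By (8), $\psi_t>2-\bar c-V_k\ge\psi_{t'}$.

(ii) The index $t'$ lies in a right half $I_i^+$ at every level up to $k$, so $c_{t'}\le\bar c+V_{k+1}-3$. By (7), $c_t\ge\bar c+\tau P_k\ge\bar c+V_{k+1}$. By (8), $\psi_{t'}>2-\bar c-V_{k+1}\ge\psi_t$. □

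We now write down the optimality conditions at a minimizer $(p,q)$ of (10). They provide nonnegative multipliers on the affine pieces in (9). These vanish on inactive pieces and sum to one in each block. Let $\alpha_t$ and $\beta_{t,i}$ be the multipliers of the principal and auxiliary pieces.

Replace each $\Psi_b$ in $\varphi$ by the corresponding convex combination of pieces, and write the resulting coefficient of $p_j$ as $5\tau-\sigma_j$. With $\xi_j=\partial F/\partial x_{\pi_j}$, the conditions read
$$p_j>0\ \Rightarrow\ \xi_j\ge5\tau-\sigma_j,\qquad p_j<P_{k(j)}\ \Rightarrow\ \xi_j\le5\tau-\sigma_j,\tag{13}$$
$$q=\Pi_{\mathcal D}\Big(z-z^0+G\sum_{t,i}\beta_{t,i}v_{t,i}\Big).\tag{14}$$

At most one block has active leaves. Indeed, an active leaf in block $b$ forces $\tau p_j\le V+2$ for every gate $j\ge b2^h$, by (8) and (9). An active leaf in a block $b'>b$ forces $\tau p_{(b'-1)2^h}\ge3V-2>V+2$. It follows that
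$$\sum_t\alpha_t+\sum_{t,i}\beta_{t,i}\le1,\qquad0\le\sigma_j\le\alpha_j+3\tau.\tag{15}$$
The three terms $\tau$ bound the contributions of the functions $c_t$, of the second entry of (9), and of the gate term of $\varphi$.

We next show that stationary points lie at the end of the counter.

**Lemma 6.** *Suppose that*
$$|\langle v_{t,i},v_{t',i'}\rangle|\le\frac1{4m}\quad\text{whenever }(t,i)\ne(t',i').\tag{16}$$
*If $(x,z)$ is $\varepsilon$-stationary with $\varepsilon\le\min\{\nu/2,\,1/(224m)\}$, then every minimizer in (10) has $p_N>0$.*

*Proof.* Let $g=\nabla f(x,z)$ and $y=(x,z)-g/L$. There is a set $S$ indexing $s$ largest entries of $|y|$ such that $L\|y_S-(x,z)\|\le\varepsilon$. Call the coordinates in $S$ *open* and the others *closed*. Then $\|g_S\|\le\varepsilon$, and the closed part of $(x,z)$ has norm at most $\varepsilon/L$. An index $j\le N$ is called open or closed according to the coordinate $x_{\pi_j}$.

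*Step 1: single coordinates.* Write $\nabla H(x-Ep)=r(x-Ep)$ with $0<r\le1$. For an open $x_i$,
$$(r+\mu)\big(x_i-(Ep)_i\big)=\theta+g_i-\mu(Ep)_i,$$
so $|x_i-(Ep)_i|\le1/\mu+(Ep)_i$. Hence $\|x-Ep\|\le\omega+\|p\|+\varepsilon\le3\omega$, and $r=1$. In particular,
$$\xi_j=x_{\pi_j}-p_j,\qquad g_{\pi_j}=\xi_j-\theta+\mu x_{\pi_j}.$$
Together with (13) and (15), this gives four facts.

(a) *A closed $j$ has $p_j\le(\alpha_j-\tau)_+\le1-\tau$.* If $p_j>0$, then $p_j=x_{\pi_j}-\xi_j\le\varepsilon+\alpha_j-2\tau$.

(b) *An open $j$ of level $k$ with $\sigma_j\ge\tau_k$ has $p_j=P_k$.* Otherwise $\xi_j\le5\tau-\tau_k$ and $x_{\pi_j}\le2P_k$. Then $g_{\pi_j}\le\nu-\tau_k+2\mu P_k=-\nu<-\varepsilon$.

(c) *An open $j$ with $\sigma_j=0$ has $p_j=0$.* Otherwise $\xi_j\ge5\tau$ and $x_{\pi_j}>0$, so $g_{\pi_j}\ge\nu>\varepsilon$.

(d) *An open $x_i$ has $|y_i|\le(Ep)_i+5\tau$.* This follows from $(1+\mu)x_i=(Ep)_i+\theta+g_i$ and $\theta+2\varepsilon\le5\tau$.

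Since $d<s$, some $x_i$ is open. By (d) and (7), it has $|y_i|\le2P_h\le\tau/(16\mu)$. By (12), the entry of $y$ at a closed coordinate of $z$ would be at least
$$(1/\mu-2-14m)/L\ge1/(2\mu L)=4\tau/\mu.$$
This is incompatible with the choice of $S$. So all coordinates of $z$ are open.

*Step 2: the active block.* Suppose that $p_N=0$. Every gate has $\sigma_j\ge\tau\ge\tau_h$, so open gates have $p_j=P_h$ by (b). Thus the gate $N$ is closed. Let $b$ be the block that follows the last open gate, or $b=1$ if no gate is open.

Leaves in earlier blocks have $\psi_t\le2-\tau P_h<-V$, so they are inactive. In later blocks the second entry of (9) exceeds $2$ by (a), so their leaves are inactive too. By (a) again, $p_j=0$ for all gates $j>b2^h$.

In block $b$, the second entry of (9), if present, is less than $-V$. The last leaf $t=b2^h$ is closed and has $\psi_t\ge3-V-(1+\tau)p_t>-V$. Therefore the leaves of block $b$ carry total multiplier one.

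*Step 3: the active leaf.* We claim that for $k=h,h-1,\dots,0$, all active leaves lie in an interval $(t-2^k,t]$, where $t$ is a closed multiple of $2^k$. Step 2 proves this for $k=h$.

Suppose that it holds for $k+1$. The interval is then $I_j$, where $j=t-2^k$ has level $k$.

- If $j$ is closed, then $(1+\tau)p_j<1$ by (a). Lemma 5(i), applied to leaf $j$, shows that all active leaves lie in $I_j^-$.
- If $j$ is open, note that $p_j$ has coefficient at least $\tau_k$ in $c_{t'}$ for every $t'\in I_j$. Hence $\sigma_j\ge\tau_k$, and $p_j=P_k$ by (b). Since $p_t<1$, Lemma 5(ii) shows that all active leaves lie in $I_j^+$.

In both cases the right endpoint of the new interval is closed, which proves the claim. So exactly one leaf $t$ is active, and $t$ is closed.

*Step 4: the principal piece dominates.* Let $q^*=(4/G)\sum_iv_{t,i}$. By (16),
$$\|q^*\|^2\le180m^2,\qquad G\langle v_{t,i},q^*\rangle\ge3,\qquad G\langle v_{t',i},q^*\rangle\ge-1\quad(t'\ne t).$$
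In particular $q^*\in\mathcal D$. An active auxiliary piece is at least as large as the principal piece, so it has $G\langle v_{t,i},q\rangle\le1+p_t\le2$.

All of $z$ is open and $(1+\mu)(z-z^0-q)=\nabla_zf-\mu q$. Thus $\|z-z^0-q\|\le\varepsilon+14\mu m$. The variational inequality for (14) now gives
$$\sum_i\beta_{t,i}\le G\sum_i\beta_{t,i}\langle v_{t,i},q^*-q\rangle\le\|z-z^0-q\|\,\|q^*-q\|\le28m(\varepsilon+14\mu m)\le\frac14.$$
Hence $\sigma_t\ge\alpha_t\ge3/4$.

*Step 5: contradiction.* Since $p_t<P_{k(t)}$, (13) gives $g_{\pi_t}\le\nu+\varepsilon-3/4$. The closed coordinate $x_{\pi_t}$ therefore has
$$y_{\pi_t}\ge(3/4-2\nu)/L>5\tau.$$
On the other hand, $\sigma_j>0$ only for the $d$ gates and the $h$ indices with $t\in I_j$. There are $s-d>d+h$ open coordinates of $x$. By (c), one of them has $(Ep)_i=0$, and then $|y_i|\le5\tau$ by (d). This contradicts the choice of $S$. □

It remains to limit what an oracle call reveals. Number the directions by $v_a=v_{t,i}$, where $a=(t-1)m+i$. For such an $a$, we define two objects.

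- The set $\mathcal D_a$ is defined like $\mathcal D$, using only $v_1,\dots,v_{a-1}$.
- The function $f_a$ is defined like $f$, after deleting all pieces and constraints that involve $v_{a'}$ with $a'>a$, and imposing $p_j=0$ for $j\ge t$.

Thus $f_a$ depends only on $v_1,\dots,v_a$ and $\pi_1,\dots,\pi_{t-1}$. Put
$$J(x)=\big\{i:\ |x_i|\min\{1,6\omega/\|x\|\}>\tau\big\},$$
and note that $|J(x)|\le36\omega^2/\tau^2$.

**Lemma 7.** *Let $a=(t-1)m+i$ and $q^0=\Pi_{\mathcal D_a}(z-z^0)$. Suppose that*
$$\pi_j\notin J(x)\ \text{ for all }j\ge t,\qquad|\langle v_{a'},q^0\rangle|\le G\ \text{ for all }a'\ge a.\tag{17}$$
*Then $f$ and $f_a$ have the same value and gradient at $(x,z)$, and every minimizer in (10) has $p_N=0$.*

*Proof.* Let $(p,q)$ be a minimizer. By (17), $q^0\in\mathcal D\subseteq\mathcal D_a$, so $q^0=\Pi_{\mathcal D}(z-z^0)$. By (14) and (15), $\|q-q^0\|\le G$. Hence
$$G|\langle v_{a'},q\rangle|\le2G^2<\frac1{2m}\qquad\text{for all }a'\ge a.\tag{18}$$

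Let $j\ge t$. By (18), the last auxiliary piece of leaf $j$ exceeds its principal piece. Thus $\alpha_j=0$ and $\sigma_j\le3\tau$.

Since $\|p\|\le\omega$, we have $\nabla H(x-Ep)=r(x-Ep)$ with $r\le\min\{1,6\omega/\|x\|\}$. Therefore
$$\xi_j\le r|x_{\pi_j}|\le\tau<5\tau-\sigma_j.$$
By (13), $p_j=0$ for all $j\ge t$, and in particular $p_N=0$.

Every deleted piece and constraint is inactive at $(p,q)$:

- the deleted constraints are strict, by (18);
- the auxiliary pieces $i'>i$ of leaf $t$ are smaller than its piece $i$, by (18);
- the leaves $t'>t$ in the block of $t$ are inactive, by Lemma 5(i);
- in later blocks, the second entry of (9) equals $3V>2$.

Deleting them does not change the problem near $(p,q)$. By convexity, $(p,q)$ also solves the problem that defines $f_a$, with the same value. Formula (12) holds for both problems, so the gradients agree. □

### 4.3 The lower bound

**Theorem 2.** *For every $\Lambda\ge1$ there are constants $c,C>0$ with the following property. Let $L_f,R,\varepsilon>0$, $\kappa\in[1,\infty]$, $L=\Lambda L_f$, $B=\mathbb R^n$, and*
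$$U=\min\Big\{\frac{L_fR}{\sqrt s\,\varepsilon},\ \kappa^{3/2}\Big\}.$$
*Assume that $U\ge C$, that $n\ge Cs^3U^5$, and that one of the following holds:*

*(i) $\kappa=\infty$ and $s\ge C\ln^4U$;*

*(ii) $s\ge CU\ln U$.*

*Consider any randomized algorithm that makes at most*
$$c\,sU=c\min\Big\{\frac{\sqrt s\,L_fR}\varepsilon,\ s\kappa^{3/2}\Big\}$$
*oracle calls. Then there is a function satisfying Assumption 1, with both inequalities valid on all of $\mathbb R^n$, on which the algorithm outputs an $\varepsilon$-stationary point with probability at most $1/10$.*

*Proof. Choice of parameters.* Recall that $\tau=1/(16\Lambda)$. Take $m=\lceil\ln U\rceil$ in case (i), and $m=\lceil\tau U^{1/3}/384\rceil$ in case (ii). Put $\kappa'=\tau U/(384m)$, and use the construction with $\mu=2/\kappa'$. In both cases $\kappa'\le\kappa$.

For $C$ large, the following all hold:

- the conditions (6) are satisfied with some $h\ge1$;
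- $h+1\le2\ln U\le2m$;
- $c'sU\le Nm\le sU$, where $c'>0$ depends only on $\Lambda$;
- $d/(m^3\ln(sU))$ exceeds any prescribed constant.

*Scaling.* Let $\chi=R/(3\sqrt s\kappa')$ and $\tilde f=\frac12L_f\chi^2f(\cdot/\chi)$. By Lemma 4, $\tilde f$ is $(L_f/\kappa')$-strongly convex and $L_f$-smooth, and its feasible level set has radius at most $R$.

If a point is $\varepsilon$-stationary for $\tilde f$, then dividing it by $\chi$ gives an $\varepsilon'$-stationary point of $f$ with step size $1/(2\Lambda)$, where
$$\varepsilon'=\frac{2\varepsilon}{L_f\chi}\le\frac{6\kappa'}U=\frac\tau{64m}\le\min\Big\{\frac\nu2,\ \frac1{224m}\Big\}.$$
So it suffices to show that $T<Nm$ calls to $f$ give an $\varepsilon'$-stationary point with probability at most $1/10$.

*Random instances.* Choose $\pi$ uniformly among all injections. Independently, choose the $v_a$ independent and uniform in $\{\pm d^{-1/2}\}^d$. Hoeffding's inequality gives
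$$\Pr\{|\langle v_a,q\rangle|>\delta\}\le2\exp\big(-d\delta^2/(2\|q\|^2)\big)\quad\text{for every fixed }q\ne0.$$
Hence (16) fails with probability at most $(Nm)^2e^{-d/(32m^2)}$.

Fix the random bits of the algorithm, and regard its output as query $T+1$. Consider the simulated run in which query $a$ is answered by $f_a$. In this run, query $a=(t-1)m+i$ and the corresponding point $q^0$ depend only on $v_1,\dots,v_{a-1}$ and $\pi_1,\dots,\pi_{t-1}$. Since $\|q^0\|\le14m$, this query violates (17) with probability at most
$$\frac{36N\omega^2}{\tau^2(n-d-N)}+2Nm\,e^{-d/(3528m^3)}.$$

There are at most $Nm$ queries. So (16) and all the conditions (17) hold, except with probability at most
$$\frac{36N^2m\omega^2}{\tau^2(n-d-N)}+3(Nm)^2e^{-d/(3528m^3)}.$$
This is at most $1/10$ for $C$ large, because $N^2m\omega^2\le s^3U^5$ and $Nm\le sU$.

When these conditions hold, Lemma 7 and induction show that the true run equals the simulated run, and that $p_N=0$ at the output. By Lemma 6, the output is not $\varepsilon'$-stationary. Averaging over the random bits and then fixing a worst instance completes the proof. □

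## 5 Conclusions

For convex objectives, we turned the conditional limit theorem of [19] into a global complexity bound with guaranteed feasibility. For $B=\mathbb R^n$ and fixed $L/L_f>1$, in the parameter ranges of Theorem 2, the first-order complexity of $L$-stationarity is $\min\{\sqrt sL_fR/\varepsilon,\ s\kappa^{3/2}\}$ up to a squared logarithm. Algorithm 2 attains it.

We have not closed the logarithmic gap, nor determined the complexity when $n$ or $s$ is smaller than Theorem 2 requires. The hard instances are not quadratic, so faster methods may exist for least squares.
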